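# Path Packing on Wheels: A Short Proof for the Consecutive Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $k\ge 2$ pairs of distinct terminals lie in consecutive order on the outer cycle of a wheel. Grötschel, Martin and Weismantel showed that the associated path packing polytope is described, completely and without redundancy, by trivial inequalities, cut inequalities and, for odd $k$, windmill inequalities. We give a short, self-contained proof. A solution of the system determines a family of arcs on a circle, and one random point of the circle rounds the solution to a path packing. The construction also shows that, for nonnegative edge lengths, a shortest path packing for such terminals can be found with a linear number of operations.

## 1 Introduction

The classical theorems on edge disjoint paths in planar graphs, such as that of Okamura and Seymour [7], concern the existence of a packing. Much less is known about the convex hull of all packings. Grötschel, Martin and Weismantel [3, Theorem 4.13] determined this polytope for a wheel whose terminal pairs follow one another on the outer cycle. Bounds and cuts suffice when the number of pairs is even. When it is odd, their windmill inequalities have to be added.

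The proof in [3], the only earlier one known to us, analyses an unknown facet. After an uncrossing lemma, ten further lemmas establish seven properties of its coefficients, mostly by rerouting paths. An induction then decomposes the inequality into windmills. The proofs that the listed inequalities define facets are omitted there.

We start instead from a point $x$ satisfying the inequalities and write it as an average of packings. Each triangle of the wheel receives an arc of a circle, given by explicit formulas. A random point of the circle selects some triangles, and the paths along the outer cycle are diverted around them. The arcs make about half a turn for each terminal pair, so for an odd number of pairs half a turn is missing at the end. One windmill inequality says precisely that there is enough slack to make it up. The argument needs no uncrossing, no analysis of facets, no induction, and no theorem on flows or integral polyhedra. We also prove nonredundancy in full.

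The general tools are not new. Proving integrality by dependent rounding follows Bertsimas, Teo and Vohra [2]. Certifying membership in a 0/1 polytope by measurable sets is Zuckerberg's method [9], which Gupte, Kalinowski, Rigterink and Waterer [4] simplified and applied to bilinear functions on cycles. Our radii are face potentials in the spirit of Hassin [5], and partial sums are a standard device for cyclic constraints [1]. Winding arcs around a circle is familiar from circular colouring [8]. Liu, Li and Li [6, Lemma 7] use symmetric differences of arcs on wheels for a different purpose, the decomposition of distances. Our contribution is the particular choice of arcs and the identification of their total slack with a windmill inequality.

## 2 Colourings and a Linear Time Algorithm

Let $W=(V,E)$ be the wheel with center $z$ and outer nodes $1,\dots,n$. Its *rim edges* $e_j=[j,j+1]$ form the cycle $C$, and its *spokes* $s_j=[z,j]$ form the set $S$. Every integer $j$ names an outer node by reduction modulo $n$. An *interval* is a node set $[b:c]=\{b,\dots,c\}$. We write $\delta(U)$ for the set of edges with exactly one end in $U$, $\chi^F$ for the incidence vector of $F\subseteq E$, and $x(F)=\sum_{e\in F}x_e$.

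Throughout, as in [3], $\mathcal T=\{\{l_1,r_1\},\dots,\{l_k,r_k\}\}$ is a list of terminal pairs with

$$k\ge2,\qquad 1\le l_1<r_1<l_2<r_2<\dots<l_k<r_k\le n .$$

We extend the numbering by $l_{i+k}=l_i+n$ and $r_{i+k}=r_i+n$. The rim splits into the *routes* $R_i$ and the *gaps* $G_i$,

$$R_i=\{e_j\mid l_i\le j<r_i\},\qquad G_i=\{e_j\mid r_i\le j<l_{i+1}\}.$$

A *path packing* is an edge set that contains $k$ edge disjoint paths, the $i$-th of which joins $l_i$ to $r_i$. All packings that we construct have the following form.

**Definition 2.1** *A* colouring *assigns colours, which are indices modulo $k$, to some of the rim edges, subject to three rules: a coloured edge of $R_i$ has colour $i$; a coloured edge of $G_i$ has colour $i$ or $i+1$; and adjacent coloured edges have the same colour. The* edge set of the colouring *consists of*

- *the uncoloured edges of the routes,*
- *the coloured edges of the gaps,*
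- *the spokes $s_j$ for which exactly one of $e_{j-1},e_j$ is coloured.*

**Lemma 2.2** *The edge set of a colouring is a path packing.*

**Proof.** Let $P_i$ be the symmetric difference of $R_i$ and all triangles $\{s_j,e_j,s_{j+1}\}$ for which $e_j$ has colour $i$. The nodes of odd degree in $P_i$ are $l_i$ and $r_i$, so $P_i$ contains a path between them.

An edge of $R_i$ can lie only in $P_i$, and does so exactly when it is uncoloured. A gap edge lies in $P_i$ exactly when it has colour $i$. A spoke $s_j$ lies in $P_i$ exactly when one of $e_{j-1},e_j$ has colour $i$ and the other is uncoloured. Hence $P_1,\dots,P_k$ partition the edge set of the colouring. □

**Lemma 2.3** *Given edge lengths, a colouring with shortest edge set can be found with $O(n)$ additions and comparisons.*

**Proof.** Each rim edge has at most three states. The states of $e_{j-1}$ and $e_j$ determine whether these edges are compatible, and whether $s_j$ and $e_j$ are used. For each fixed state of $e_0=e_n$ we thus have a shortest path problem in an acyclic digraph with $n+1$ layers of at most three nodes each. □

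The algorithm of [3] also uses a layered digraph, but with a node for every candidate path. Corollary 4.4 will show that nothing is lost by considering colourings only. Lemma 2.3 is not needed for the polyhedral result.

## 3 The Polytope and Its Inequalities

The *path packing polytope* is

$$\mathrm{PP}(W,\mathcal T)=\operatorname{conv}\{\chi^P\mid P\text{ is a path packing}\}.$$

We recall the inequalities of [3]. The *trivial inequalities* are $0\le x_e\le1$ for $e\in E$. A *1-cut inequality* is $x(\delta(U))\ge1$, where the interval $U$ contains exactly one terminal. A *2-cut inequality* is $x(\delta(U))\ge2$, where the terminals in the interval $U$ are exactly $r_i$ and $l_{i+1}$ for some $i$.

**Definition 3.1** *Let $k$ be odd. For $i=1,\dots,k$ take a set $F_i\subseteq R_i$ of one or two edges and a node $u_i\in[r_i:l_{i+1}]$. Delete $F_1\cup\dots\cup F_k$ from the rim, and let $U_i$ be the node set of the component containing $[r_i:l_{i+1}]$. The* windmill inequality *for these data is*

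$$a^Tx:=x(S)+\sum_{i=1}^k\bigl(x(\delta(U_i))-2x_{s_{u_i}}\bigr)\ \ge\ k+1. \tag{1}$$

An edge of $F_i$ has coefficient $2/|F_i|$, and the other rim edges have coefficient 0. The spokes $s_{u_i}$ have coefficient 0, the spokes between the two edges of a two-element set $F_i$ have coefficient 1, and all remaining spokes have coefficient 2. Since $k+1=2\lceil k/2\rceil$, this is exactly the inequality of [3, Definition 3.1].

Let $\Sigma$ be the system of all trivial, 1-cut and 2-cut inequalities, together with all windmill inequalities if $k$ is odd.

**Lemma 3.2** *The inequalities of $\Sigma$ are valid for $\mathrm{PP}(W,\mathcal T)$.*

**Proof.** An $m$-cut separates $m$ terminal pairs, so only (1) needs an argument. As $a\ge0$, we may assume that $x$ is the incidence vector of a union of $k$ edge disjoint paths joining the pairs. We have

$$a^Tx=\Bigl(x(S)-\sum_i x_{s_{u_i}}\Bigr)+\sum_i\bigl(x(\delta(U_i))-x_{s_{u_i}}\bigr)\ge 0+k .$$

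The nodes of odd degree in this union are the terminals. Hence $x(S)$ and all $x(\delta(U_i))$ are even, and so is $a^Tx$. Since $k$ is odd, (1) follows. □

**Lemma 3.3** *For each inequality of $\Sigma$ there is a vector that violates it and satisfies all the others.*

**Proof.** Call a spoke *terminal* if it ends in a terminal. An $m$-cut contains $m$ terminal spokes and two rim edges. In a windmill we have $k\ge3$, the rim coefficients sum to $2k$, and at least $k$ terminal spokes have coefficient 2.

*Trivial inequalities.* Change one entry of the all-ones vector to $2$ or to $-1$. Every $m$-cut keeps value at least $m$, and every windmill keeps value at least $4k-4\ge k+1$.

*A cut inequality $x(\delta(U))\ge m$.* Fix a terminal $v\in U$. Put $x_e=0$ on $s_v$ and on all edges of $\delta(U)$ that are not terminal spokes, and $x_e=1$ elsewhere. Then $x(\delta(U))=m-1$, and $s_v$ is the only terminal spoke of value 0. So every windmill has value at least $2k-2\ge k+1$, and every cut inequality whose interval avoids $v$ holds. An interval $U'\ne U$ containing $v$ has a boundary rim edge outside $\delta(U)$, which compensates for $s_v$.

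*A windmill inequality $a^Tx\ge k+1$.* For $\varepsilon\ge0$ put $x_e=1$ where $a_e=0$. Put $x_e=\varepsilon$ on the other spokes and $x_e=\tau$ on the other rim edges, where $\tau$ is determined by

$$a^Tx=2k\tau+\varepsilon\,a(S)=k+1-\varepsilon .$$

First let $\varepsilon=0$, so that $\frac12<\tau<1$. A 1-cut contains a gap edge and has value at least $1+\tau>1$. A 2-cut contains some $s_{u_i}$ and has value at least $1+2\tau>2$. A windmill whose support is not contained in that of $a$ has value greater than $2k\tau=k+1$. Now fix $\varepsilon>0$ so small that these strict inequalities persist and $x\in[0,1]^E$.

It remains to check the other windmills $a'$ with support contained in that of $a$. Such a windmill has the same nodes $u_i$, and sets $F_i'\subseteq F_i$ with at least one proper inclusion. Shrinking $F_i$ raises the coefficients of the spokes between its two edges from 1 to 2 and affects no other spoke. Thus $a'(S)\ge a(S)+1$, and $a'^Tx=2k\tau+\varepsilon\,a'(S)\ge k+1$. □

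## 4 Completeness of the Description

We work on the circle $\mathbb R/2\mathbb Z$ with the uniform probability measure. Let $\|\mu\|$ be the distance from $\mu$ to the nearest even integer. For any real numbers $\mu$ and $\rho$, the *arc* with center $\mu$ and radius $\rho$ is

$$A(\mu,\rho)=\{\theta\in\mathbb R/2\mathbb Z\mid \|\theta-\mu\|<\rho\}.$$

Its probability is $\min\{1,\max\{0,\rho\}\}$.

**Lemma 4.1** *Let $A=A(\mu,\rho)$, $A'=A(\mu+d,\rho')$ and $t\ge0$.*

(i) *If $|d|\le t$ and $|\rho'-\rho|\le t$, then $\Pr(A\triangle A')\le t$.*

(ii) *If $|d-1|\le t$ and $\rho+\rho'\le1-t$, then $A\cap A'=\emptyset$.*

**Proof.** (i) We may replace negative radii by 0. Put $q=\rho'-\rho$. The arcs are the images of two real intervals whose left ends differ by $d-q$ and whose right ends differ by $d+q$. So $A\triangle A'$ has length at most $|d-q|+|d+q|=2\max\{|d|,|q|\}\le2t$, on a circle of length 2.

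(ii) A common point would give $1-t\le\|d\|<\rho+\rho'$. □

**Theorem 4.2** *If $x$ satisfies $\Sigma$, there is a random colouring whose edge set $P$ satisfies $\Pr(e\in P)\le x_e$ for all $e\in E$.*

**Proof.** Write $y_j=x_{e_j}$ and $h_j=x_{s_j}$. Define a nondecreasing sequence $(\sigma_j)_{j\in\mathbb Z}$ by $\sigma_0=0$ and $\sigma_j-\sigma_{j-1}=h_j$. For $b<c<b+n$,

$$x(\delta([b+1:c]))=(\sigma_c+y_c)-(\sigma_b-y_b). \tag{2}$$

All choices below are made for $i=1,\dots,k$ and repeated periodically.

*The radii.* Put

$$\alpha_i=\min_{l_i\le j<r_i}(\sigma_j+y_j)-1,\qquad \beta_i=\max_{l_i\le j<r_i}(\sigma_j-y_j)+1 .$$

Let the minimum be attained at $f_i$ and the maximum at $g_i$. We may assume $f_i\le g_i$. Indeed, the two inequalities $\sigma_{f_i}\pm y_{f_i}\le\sigma_{g_i}\pm y_{g_i}$ add up to $\sigma_{f_i}\le\sigma_{g_i}$. If $f_i>g_i$, both are therefore equalities, and we can replace $f_i$ by $g_i$.

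The interval $U_i=[g_i+1:f_{i+1}]$ defines a 2-cut, so (2) gives

$$\alpha_{i+1}-\beta_i=x(\delta(U_i))-2\ge0. \tag{3}$$

Since all $y_j\le1$, we obtain $\sigma_{r_i-1}\le\beta_i\le\alpha_{i+1}\le\sigma_{l_{i+1}}$. Hence there is a node $u_i\in[r_i:l_{i+1}]$ with

$$\sigma_{u_i-1}\le\beta_i\le\sigma_{u_i}. \tag{4}$$

Call the outer nodes other than the $u_i$ *ordinary*. The edges $e_j$ with $u_{i-1}\le j<u_i$ form *sector $i$*, which contains $R_i$ and lies in $G_{i-1}\cup R_i\cup G_i$. For these $j$ define

$$\rho_j=\min\{\sigma_j-\alpha_i,\ \beta_i-\sigma_j\}.$$

*The centers.* Define the *slack* of an outer node by

$$t_j=h_j\quad(j\text{ ordinary}),\qquad t_{u_i}=x(\delta(U_i))-1-h_{u_i}.$$

All slacks are nonnegative. Let $L=t_1+\dots+t_n$. If $k$ is even, put $\lambda=0$. If $k$ is odd, the windmill inequality (1) with $F_i=\{e_{f_i},e_{g_i}\}$ and the nodes $u_i$ says that

$$L=a^Tx-k\ge1,$$

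and we put $\lambda=1/L$. In both cases $0\le\lambda\le1$, and $k+\lambda L$ is an even integer. Define $\mu_0=0$ and

$$\mu_j-\mu_{j-1}=\begin{cases}\lambda t_j,&\text{if $j$ is ordinary},\\ 1+\lambda t_j,&\text{otherwise.}\end{cases}$$

Then $\mu_{j+n}-\mu_j=k+\lambda L$ is even and $\rho_{j+n}=\rho_j$. So the arc $A_j=A(\mu_j,\rho_j)$ depends only on the edge $e_j$.

*The colouring.* Choose $\theta$ uniformly on the circle. Give an edge $e_j$ of sector $i$ colour $i$ if $\theta\in A_j$, and leave it uncoloured otherwise. The first two rules of Definition 2.1 hold by construction. Different colours could meet only at a node $u=u_i$. There, by (3),

$$\rho_{u-1}+\rho_u\le(\beta_i-\sigma_{u-1})+(\sigma_u-\alpha_{i+1})=h_u+2-x(\delta(U_i))=1-t_u .$$

By Lemma 4.1 (ii) the arcs $A_{u-1}$ and $A_u$ are disjoint, so the third rule holds too.

*The probabilities.* There are four kinds of edges.

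(a) Let $l_i\le j<r_i$. The definitions of $\alpha_i$ and $\beta_i$ give $\rho_j\ge1-y_j$. Hence $\Pr(e_j\in P)=1-\Pr(A_j)\le y_j$.

(b) Let $e_j$ be a gap edge of sector $i$. If $r_i\le j<u_i$, then by (2) the 1-cut inequality for $[g_i+1:j]$ reads $\beta_i-\sigma_j\le y_j$. If $u_{i-1}\le j<l_i$, the 1-cut inequality for $[j+1:f_i]$ reads $\sigma_j-\alpha_i\le y_j$. In both cases $\rho_j\le y_j$, so $\Pr(e_j\in P)=\Pr(A_j)\le y_j$.

(c) Let $j$ be ordinary. Then $e_{j-1}$ and $e_j$ lie in the same sector, so $|\rho_j-\rho_{j-1}|\le h_j=t_j$. Lemma 4.1 (i) gives $\Pr(s_j\in P)=\Pr(A_{j-1}\triangle A_j)\le h_j$.

(d) Let $u=u_i$. We have $\rho_{u-1}\le\beta_i-\sigma_{u-1}$ and, by (3), $\rho_u\le\sigma_u-\beta_i$. These two bounds are nonnegative by (4), and their sum is $h_u$. Hence $\Pr(s_u\in P)\le\Pr(A_{u-1})+\Pr(A_u)\le h_u$. □

The theorem of Grötschel, Martin and Weismantel now follows.

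**Theorem 4.3** *Let $W$ be a wheel, and let $\mathcal T$ consist of $k\ge2$ pairs of distinct terminals in consecutive order on its outer cycle. For even $k$, the trivial, 1-cut and 2-cut inequalities form a complete and nonredundant linear description of $\mathrm{PP}(W,\mathcal T)$. For odd $k$, these inequalities together with the windmill inequalities form such a description.*

**Proof.** Validity is Lemma 3.2 and nonredundancy is Lemma 3.3. Let $x$ satisfy $\Sigma$. By Theorem 4.2 and Lemma 2.2 there is a random path packing $P$ with $x'_e:=\Pr(e\in P)\le x_e\le1$ for all $e$. For every edge with $x'_e<x_e$, add $e$ to $P$ independently with probability $(x_e-x'_e)/(1-x'_e)$. The result is a random path packing whose expected incidence vector is $x$. Thus $x\in\mathrm{PP}(W,\mathcal T)$. □

**Corollary 4.4** *For $W$ and $\mathcal T$ as in Theorem 4.3 and edge lengths $w\ge0$, a shortest path packing can be found with $O(n)$ additions and comparisons.*

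**Proof.** Let $Q$ be a shortest path packing. By Lemma 3.2, Theorem 4.2 applies to $x=\chi^Q$ and yields a random colouring whose edge set has expected length at most $w(Q)$. So the colouring computed in Lemma 2.3 has an edge set of length at most $w(Q)$, and this set is a path packing by Lemma 2.2. □

## Final Remarks

In this proof each class of inequalities has its own task. The 1-cuts pay for the detours along the gaps. The 2-cuts let neighbouring pairs share a spoke without using it at the same time. The windmills provide the slack needed to close the chain of arcs. The dependence on parity discovered in [3] comes down to the fact that $k$ half turns make a whole number of turns exactly when $k$ is even.

The construction relies on the cyclic arrangement of the triangles and on the consecutive order of the pairs. It leaves open the questions raised in [3] about more general planar graphs and crossing terminal pairs.
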